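\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}

\begin{document}

\title{The Number of States Needed to Implement a Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of states that a Markov decision process needs in order to have a given value function. The bound depends on the degree and the poles of the rational pieces of the function, and not on their number. Its order is optimal for processes with few decision states. For a single piece we find the worst case asymptotically, including the constant.
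\end{abstract}

\section{Introduction}

As a function of the discount factor, the value of a finite Markov decision process (MDP) is the upper envelope of finitely many rational functions, its \emph{pieces}. Lehrer, Solan, and Solan (2015) determined which envelopes occur: every pole must lie outside the closed unit disc or be a simple pole at a root of unity, and there is no other restriction. The MDP that they construct is large. It has a separate component for each piece, and the size of a component may be exponential in the number of poles. Different pieces can have entirely different poles, so one may expect every new piece to call for new states.

We show that this is not so. Suppose that the pieces have degree at most $d$, in a sense made precise below, and that their poles other than $1$ have modulus at least $1/\rho>1$. Then $24d/(1-\rho)$ states suffice, however many pieces there are, and the decision maker needs to have a choice in only one state. For $d\ge4$, the order $d/(1-\rho)$ cannot be improved by MDPs that offer a choice in few states. A single piece is cheaper: as $\rho\to1$, the worst case is
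\[ (1+o(1))\,\frac{\pi\lfloor d/2\rfloor}{\sqrt{2(1-\rho)}} \]
states, uniformly in $d$. This smaller number suffices for any number of pieces once a suitable three-state value function is added to the given one. For unrestricted MDPs and without this addition, our results give the order in $d$, but they leave the exponent of $1/(1-\rho)$ between $1/2$ and $1$.

The case of a single piece is a form of the positive realization problem, which is surveyed by Benvenuti and Farina (2004). Our upper bound in this case uses the regular polygons of Benvenuti, Farina, and Anderson (1999), whose result was extended to multiple poles by Nagy, Matolcsi, and Szilv\'asi (2007). What is new here is the matching lower bound. The lower bounds in terms of poles that we know of, such as that of Hadjicostis (1999), rest on the theorems of Dmitriev and Dynkin (1946) and Karpelevich (1951), which concern one eigenvalue at a time. Together with the degree, they give the larger of $d$ and $\pi/\arccos\rho$, whereas the answer is of the order of the product. Czaja, Jaming, and Matolcsi (2008) discuss the lack of tight lower bounds for positive realizations. Recent work on value functions, such as Feinberg and He (2026), starts from a given MDP, and we know of no earlier bound on the number of states that is independent of the number of pieces.

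\section{The Model and the Main Theorems}

\begin{definition}
An \emph{MDP} consists of
\begin{itemize}
\item a finite set of states $S$ and a distribution $\mu$ of the initial state;
\item a nonempty finite set of actions $A(s)$ for each $s\in S$;
\item a real payoff $r(s,a)$ and a distribution $q(\cdot\mid s,a)$ of the next state, for each $s\in S$ and $a\in A(s)$.
\end{itemize}
A state with more than one action is a \emph{decision state}. An MDP with no decision state is \emph{degenerate}.
\end{definition}

For $\lambda\in[0,1)$, let $v_\lambda(s)$ be the supremum over all strategies of the expectation of $\sum_{t\ge0}\lambda^t r(s_t,a_t)$ when $s_0=s$. The MDP \emph{implements} the function $w(\lambda)=\sum_s\mu(s)v_\lambda(s)$. The set of all implementable functions is denoted $\calV$.

We use two classical facts (Blackwell, 1965). First, $v_\lambda$ is the unique solution of
\begin{equation}\label{eq:bellman}
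v(s)=\max_{a\in A(s)}\Bigl(r(s,a)+\lambda\sum_{s'}q(s'\mid s,a)v(s')\Bigr),\qquad s\in S.
\end{equation}
Second, for each $\lambda$ some pure stationary strategy is optimal at all states. A pure stationary strategy with transition matrix $P$ and payoff vector $r$ yields the payoff function $\mu(I-\lambda P)^{-1}r$.

\begin{notation}
Throughout, $d\ge1$ is an integer, $\rho\in(0,1)$, $k:=\lfloor d/2\rfloor$, and $\theta:=\arccos\rho$.

\noindent (i) $\calF(d,\rho)$ is the set of functions $\frac{R(\lambda)}{(1-\lambda)Q(\lambda)}$, where $R$ and $Q$ are real polynomials of degree at most $d$ and $Q$ has no root of modulus smaller than $1/\rho$.

\noindent (ii) $\calV(d,\rho)$ is the set of maxima of finitely many functions in $\calF(d,\rho)$.

\noindent (iii) $\st(w)$ is the least number of states of an MDP that implements $w$, and $\st_j(w)$ is the least number among MDPs with at most $j$ decision states.
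\end{notation}

For example, take any finite family of MDPs with $d+1$ states in which every pure stationary strategy has $d$ eigenvalues of modulus at most $\rho$. The maximum of their value functions lies in $\calV(d,\rho)$. Poles at roots of unity other than $1$ are treated in Section~\ref{sec:final}.

Our main result is that the number of pieces plays no role in the following bound.

\begin{theorem}\label{th:1}
Every $w\in\calV(d,\rho)$ satisfies
\[ \st(w)\le\st_1(w)\le\frac{24d}{1-\rho}. \]
The states, and the transitions at all states but the decision state, can be chosen to depend only on $d$ and $\rho$.
\end{theorem}

\begin{theorem}\label{th:2}
If $1\le j<k$, then some $w\in\calV(d,\rho)$ satisfies
\[ \st_j(w)\ge\frac{(k-j)^2}{3k(1-\rho)}. \]
\end{theorem}

Thus, for $d\ge4$ and $1\le j\le k/2$, the maximum of $\st_j$ over $\calV(d,\rho)$ is between $\frac{d}{30(1-\rho)}$ and $\frac{24d}{1-\rho}$. The next theorem concerns a single piece. Note that $\theta\sim\sqrt{2(1-\rho)}$ as $\rho\to1$.

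\begin{theorem}\label{th:3}
For $d\ge2$,
\[ (1-76\,\theta^{1/6})\frac{\pi k}{\theta}\ \le\ \max_{f\in\calF(d,\rho)}\st(f)\ \le\ \frac{\pi k}{\theta}+d+1. \]
\end{theorem}

The last theorem says that, up to a three-state summand, many pieces cost about as much as one.

\begin{theorem}\label{th:4}
Let $w\in\calV$.
\begin{enumerate}
\item[a)] If $\st(f)\le n$ for every piece $f$ of $w$, then there is $h\in\calV$ with $\st(h)\le3$ and $\st(w+h)\le2n+1$.
\item[b)] If $w\in\calV(d,\rho)$, then there is $h\in\calV$ with $\st(h)\le3$ and $\st(w+h)\le\pi k/\theta+d+3$.
\end{enumerate}
\end{theorem}

Formally, a \emph{piece} of $w$ is a rational function that coincides with $w$ on an interval of positive length. The following lemma ties pieces to eigenvalues.

\begin{lemma}\label{lem:pieces}
Suppose that an MDP implements $w$. Then every piece $f$ of $w$ is the payoff function of a pure stationary strategy. If $f$ has a pole of order $m$ at $1/z$, then $z$ is an eigenvalue of multiplicity\footnote{Multiplicity always means algebraic multiplicity.} at least $m$ of the transition matrix of this strategy.
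\end{lemma}

\begin{proof}
There are finitely many pure stationary strategies, so $f$ agrees with the payoff function of one of them at infinitely many points. Both functions are rational, and hence they are equal. By Cramer's rule, $f(\lambda)\det(I-\lambda P)$ is then a polynomial.
\end{proof}

In particular, $\st\bigl((1-\rho\lambda)^{-d}\bigr)\ge d$, so the dependence on $d$ in Theorem~\ref{th:1} is optimal even for unrestricted MDPs.

\section{Markov Decision Processes with One Decision State}

Suppose that an MDP starts at its only decision state. Repeating action $i$ yields $g_i/(1-\Phi_i)$, where $\Phi_i$ is the generating function of the return time and $g_i$ is the expected discounted payoff until the return. An action can therefore create poles through the distribution of its return time alone. Lehrer, Solan, and Solan (2015) obtain one pair of nonreal poles from a return time with three possible values. We show that one fixed chain can produce every admissible denominator, including those with repeated or positive roots.

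\subsection{A chain that produces all denominators}

Set
\[ L:=\Bigl\lceil\frac{3}{1-\rho}\Bigr\rceil,\qquad K:=2dL. \]
Then $\rho^L\le e^{-3}<\frac1{18}$ and $3K\le\frac{24d}{1-\rho}$.

The \emph{track} is a path that leads to state $0$ and has a loop of length $L$ at its far end. Formally, its states are $0,1,\dots,K-1$. From each state $s\ge1$ other than $K-L$ it moves to $s-1$. From $K-L$ it moves to $K-L-1$ with probability $\frac23$ and to $K-1$ with probability $\frac13$. The generating function of the time that it takes to reach $0$ from $s$ is
\[ a_s(\lambda)=\begin{cases}\lambda^s, & 0\le s<K-L,\\[1mm] \dfrac{2\lambda^s}{3-\lambda^L}, & K-L\le s<K.\end{cases} \]

\begin{lemma}\label{lem:track}
\begin{enumerate}
\item[a)] The functions $a_0,\dots,a_{K-1}$ form a basis of the space of all $T(\lambda)/(3-\lambda^L)$, where $T$ is a real polynomial of degree less than $K$.
\item[b)] Let $Q$ be a real polynomial of degree at most $d$ with no root of modulus smaller than $1/\rho$. There are $\nu_0,\dots,\nu_{K-1}\ge0$ with $\sum_s\nu_s\le\frac23$, and a real polynomial $G$ of degree at most $K-d$, such that
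\[ 1-\lambda\sum_s\nu_sa_s(\lambda)=\frac{Q(\lambda)G(\lambda)}{3-\lambda^L}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $a_s$ lie in the $K$-dimensional space of Part (a) and vanish to different orders at $0$. This proves Part (a).

For Part (b) we pass to a power of $\lambda$ and let one positive pole dominate the others. Both devices are familiar from the theory of nonnegative rational series (Soittola, 1976). We may assume that $Q=\prod_{l=1}^d(1-z_l\lambda)$ with $|z_l|\le\rho$, where some $z_l$ may be zero. Put $y:=\lambda^L/3$ and
\[ \widetilde Q(y):=\prod_{l=1}^d(1-3z_l^Ly)=\prod_{l=1}^d(1-z_l^L\lambda^L). \]
This is $Q(\lambda)$ times a real polynomial in $\lambda$ of degree at most $d(L-1)$.

Let $H(y)$ be the Taylor polynomial of order $d-1$ of $1/\widetilde Q(y)$ at $0$, and write
\[ B(y):=\widetilde Q(y)H(y)=1+\sum_{t\ge1}b_ty^t. \]
Then $b_t=0$ unless $d\le t\le2d-1$. Let $c_t$ be the Taylor coefficients of $\bigl(\frac{1+y}{1-y}\bigr)^d$. Since $|3z_l^L|\le\frac16$, we have $|b_t|\le6^{-t}c_t$, and so
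\begin{equation}\label{eq:b}
\sum_{t\ge1}|b_t|\le3^{-d}\sum_{t\ge0}2^{-t}c_t=1.
\end{equation}
Multiplying $B$ by $\frac{1-2y}{1-y}=1-y-y^2-\cdots$ gives
\begin{equation}\label{eq:beta}
B(y)\,\frac{1-2y}{1-y}=1-\sum_{t=1}^{2d-1}\beta_ty^t-\beta_{2d}\,\frac{y^{2d}}{1-y},
\end{equation}
where $\beta_t:=1+\sum_{l=1}^{t-1}b_l-b_t$. By (\ref{eq:b}), every $\beta_t$ is nonnegative.

For $1\le t\le2d-1$, the function $y^t$ is a positive multiple of $\lambda a_{tL-1}$, and $y^{2d}/(1-y)$ is a positive multiple of $\lambda a_{K-1}$. The right-hand side of (\ref{eq:beta}) is therefore $1-\lambda\sum_s\nu_sa_s$ with $\nu_s\ge0$. At $\lambda=1$ we obtain, again using (\ref{eq:b}),
\[ 1-\sum_s\nu_s=\tfrac12B(\tfrac13)\ge\tfrac13. \]
The left-hand side of (\ref{eq:beta}) equals $QG/(3-\lambda^L)$, where $G:=(\widetilde Q/Q)\cdot H\cdot(3-2\lambda^L)$. The degree of $G$ in $\lambda$ is at most $d(L-1)+(d-1)L+L=K-d$.
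\end{proof}

\subsection{The proof of Theorem \ref{th:1}}

Let $w=\max_{1\le i\le N}f_i$, where $f_i=\frac{R_i}{(1-\lambda)Q_i}\in\calF(d,\rho)$. Apply Lemma~\ref{lem:track}(b) to $Q_i$ to obtain $(\nu_{i,s})_s$ and $G_i$, and set $\Phi_i:=\lambda\sum_s\nu_{i,s}a_s$. Then
\[ (1-\Phi_i)f_i-f_i(0)=\frac{R_iG_i-f_i(0)(1-\lambda)(3-\lambda^L)}{(1-\lambda)(3-\lambda^L)}. \]
The numerator has degree at most $K$ and vanishes at $0$. By Lemma~\ref{lem:track}(a) there are real numbers $\xi_{i,s}$ such that
\begin{equation}\label{eq:xi}
(1-\Phi_i)f_i=f_i(0)+\frac{\lambda}{1-\lambda}\sum_s\xi_{i,s}a_s.
\end{equation}
Fix $C>3\max_i\sum_s|\xi_{i,s}|$.

The MDP consists of three tracks. One leads back to the decision state and creates the denominators. The other two lead to a prize and to a fine, and create the numerators. Formally, the set of states is $\{0,\dots,K-1\}\times\{\circ,+,-\}$.
\begin{itemize}
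\item At a state whose first coordinate is positive, the payoff is $0$, the first coordinate moves as in the track, and the second stays fixed.
\item The states $(0,+)$ and $(0,-)$ are absorbing, with payoffs $C$ and $-C$.
\item The state $(0,\circ)$ is the initial state, and its actions are $1,\dots,N$. Action $i$ pays $f_i(0)$. It leads to $(s,\circ)$ with probability $\nu_{i,s}$ and to $(s,\pm)$ with probability $\max\{\pm\xi_{i,s},0\}/C$. These numbers add up to at most $1$, and the remainder is divided equally between $(0,+)$ and $(0,-)$.
\end{itemize}
The value at $(s,\pm)$ is $\pm Ca_s/(1-\lambda)$. Hence the payoff function $\gamma_i$ of the strategy that always plays $i$ satisfies
\[ \gamma_i=f_i(0)+\Phi_i\gamma_i+\frac{\lambda}{1-\lambda}\sum_s\xi_{i,s}a_s. \]
Since $\Phi_i<1$ on $[0,1)$, Eq.~(\ref{eq:xi}) gives $\gamma_i=f_i$. There are no other pure stationary strategies, so the MDP implements $w$. It has $3K\le24d/(1-\rho)$ states.

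\section{The Proof of Theorem \ref{th:2}}

The idea is that a change in $j$ rows of a transition matrix moves at most $j$ units of spectral mass onto any arc of the unit circle. This is analogous to the bound on the spectral shift function of a finite-rank perturbation (Krein, 1953). If every arc receives nearly $k>j$ units from some strategy, then the rows that never change must supply the difference all around the circle.

For an $n\times n$ substochastic matrix $P$ with eigenvalues $z_1,\dots,z_n$, and for $c\in(0,1)$, define
\[ \Lambda_P(\phi):=\sum_{l=1}^n\frac{1-|cz_l|^2}{|1-cz_le^{\ii\phi}|^2}. \]
This is a sum of $n$ Poisson kernels, so its terms are positive and its integral over $[-\pi,\pi]$ is $2\pi n$.

\begin{lemma}\label{lem:shift}
Let $P$ be a stochastic matrix, and let $P_0$ be obtained from $P$ by replacing at most $j$ rows by zeros. Then $\int_\alpha^\beta\Lambda_P\le\int_\alpha^\beta\Lambda_{P_0}+2\pi j$ for all $\alpha<\beta$.
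\end{lemma}

\begin{proof}
Let $J$ be the set of replaced rows. For complex $\lambda$ with $|\lambda|<1$,
\[ I-\lambda P=\bigl(I-\lambda(P-P_0)(I-\lambda P_0)^{-1}\bigr)(I-\lambda P_0). \]
The rows of $P-P_0$ outside $J$ vanish, and therefore
\[ \det(I-\lambda P)=\det(I-\Phi(\lambda))\det(I-\lambda P_0), \]
where $\Phi(\lambda)$ is the $J\times J$ block of $\sum_{t\ge1}\lambda^t(P-P_0)P_0^{t-1}$. The coefficient of $\lambda^t$ in $\Phi_{s,s'}$ is the probability that the chain, started at $s$, first returns to $J$ at time $t$ and at the state $s'$. Hence the absolute row sums of $\Phi(\lambda)$, and so the moduli of its eigenvalues, are at most $|\lambda|$.

The holomorphic function $\Psi(\lambda):=-\sum_{t\ge1}\mathrm{tr}(\Phi(\lambda)^t)/t$ is the sum of the principal values of $\log(1-\zeta)$ over the eigenvalues $\zeta$ of $\Phi(\lambda)$. Thus $|\mathrm{Im}\,\Psi|\le j\pi/2$. Moreover, $\Psi$ is a logarithm of $\det(I-\lambda P)/\det(I-\lambda P_0)$. For $|z|<1$,
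\[ \frac{1-|z|^2}{|1-ze^{\ii\phi}|^2}=1-2\,\frac{d}{d\phi}\,\mathrm{Im}\log(1-ze^{\ii\phi}). \]
It follows that $\Lambda_P-\Lambda_{P_0}=-2\frac{d}{d\phi}\mathrm{Im}\,\Psi(ce^{\ii\phi})$, and integration completes the proof.
\end{proof}

Write $\delta:=1-\rho$, and let $N$ be a positive integer, to be chosen below. For $1\le l\le N$ put $\phi_l:=(l-\frac12)\pi/N$ and $t_l:=l/(N+1)$, and define
\[ f_l(\lambda):=\frac{-(\lambda-t_l)^2}{(1-\lambda)(1-2\rho\lambda\cos\phi_l+\rho^2\lambda^2)^k},\qquad w:=\max_lf_l. \]
Then $w\in\calV(d,\rho)$. At $t_l$ the function $f_l$ vanishes and the others are negative, so each $f_l$ is a piece of $w$.

Consider an MDP with $n$ states and at most $j$ decision states that implements $w$. By Lemma~\ref{lem:pieces}, for each $l$ some pure stationary strategy has a transition matrix $P_l$ in which both $\rho e^{\ii\phi_l}$ and $\rho e^{-\ii\phi_l}$ have multiplicity at least $k$. Replacing the rows of the decision states by zeros turns all the matrices $P_l$ into the same matrix $P_0$.

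The $2N$ intervals of length $\pi/N$ with midpoints $\pm\phi_l$ partition $[-\pi,\pi]$. On each of them apply Lemma~\ref{lem:shift} to the corresponding $P_l$, keeping in $\Lambda_{P_l}$ only $k$ kernels that are centered at the midpoint. Summing and letting $c\to1$ gives
\[ 2\pi n\ge2N\Bigl(k\int_{-\pi/(2N)}^{\pi/(2N)}\frac{1-\rho^2}{|1-\rho e^{\ii\phi}|^2}\,d\phi-2\pi j\Bigr). \]
The integral equals $4\arctan\bigl(\frac{1+\rho}{1-\rho}\tan\frac{\pi}{4N}\bigr)$. Since $\arctan x\ge\frac\pi2-\frac1x$ for $x>0$, it is at least $2\pi-16N\delta/\pi\ge2\pi(1-N\delta)$. With $N^*:=\frac{k-j}{2k\delta}$ we obtain
\[ n\ge2N(k-j-kN\delta)=2k\delta\bigl((N^*)^2-(N-N^*)^2\bigr). \]
If $N^*\ge1$, let $N$ be an integer nearest to $N^*$. Then $n\ge\frac32k\delta(N^*)^2=\frac{3(k-j)^2}{8k\delta}$, which exceeds the required bound. If $N^*<1$, let $N=1$. The required bound is then $\frac23(k-j)N^*<k$, while $n\ge2k$.

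\section{Degenerate Markov Decision Processes}

By Lemma~\ref{lem:pieces}, a smallest MDP that implements a rational function can be taken to be degenerate. Theorem~\ref{th:3} is thus a statement about Markov chains.

\subsection{Implementation by polygons}

The following construction is essentially that of Benvenuti, Farina, and Anderson (1999) and Nagy, Matolcsi, and Szilv\'asi (2007). We include it because we need the exact count and the positivity of the transitions.

\begin{lemma}\label{lem:polygon}
Every $f\in\calF(d,\rho)$ is implemented by a degenerate MDP with exactly $n:=\lfloor\pi k/\theta\rfloor+d+1$ states, all of whose transition probabilities are positive.
\end{lemma}

\begin{proof}
Write $f=\frac{\gamma}{1-\lambda}+\frac{R_1}{Q}$, where $\gamma\in\mathbb R$ and $\deg R_1<d$. The Taylor coefficients of $R_1/Q$ satisfy a linear recurrence of order $d$ whose characteristic roots have modulus at most $\rho$. They can therefore be written as $u(\Gamma^tx)$, $t\ge0$, where $x\in\mathbb R^d$, $u$ is a linear functional, and $\Gamma$ is a real $d\times d$ matrix with spectral radius at most $\rho$.

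By rescaling a real Jordan basis we may assume that $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_1$ is as small as we wish and $\Gamma_0$ is a fixed block diagonal matrix. Each block of $\Gamma_0$ acts on a line or on a plane as multiplication by a real or complex number of modulus at most $\rho$.

Let $m:=\lfloor\pi/\theta\rfloor+1\ge3$, so that $\cos(\pi/m)>\rho$. In each of the planes take the vertices of a regular $m$-gon inscribed in the unit circle, and in each of the lines take the two unit vectors. If there are $k'\le k$ planes, the number of points is
\[ mk'+2(d-2k')\le(\pi/\theta-2)k+2d\le\pi k/\theta+d+1. \]
List them as $x_1,\dots,x_n$, with repetitions if needed.

The convex hull $\Pi$ of these points contains $0$ in its interior, and $\Gamma_0\Pi\subseteq\frac{\rho}{\cos(\pi/m)}\Pi$. For small $\Gamma_1$, the set $\Gamma\Pi$ thus lies in the interior of $\Pi$. Hence $\Gamma x_s=\sum_{s'}P_{s,s'}x_{s'}$ for a stochastic matrix $P$ with positive entries. Choose $C>0$ and a distribution $\mu$ with $x=C\sum_s\mu(s)x_s$, and set $r(s):=\gamma+Cu(x_s)$. Then $\mu P^tr=\gamma+u(\Gamma^tx)$ for every $t\ge0$, as required.
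\end{proof}

\subsection{The cost of a multiple eigenvalue}

By Dmitriev and Dynkin (1946), a stochastic matrix with the eigenvalue $e^{\ii\theta}\cos\theta$ has order at least $\pi/\theta$. We show that, asymptotically, this cost is paid in full for every repetition of the eigenvalue.

\begin{proposition}\label{prop:mult}
Let $0<\theta<\pi/2$. If $e^{\ii\theta}\cos\theta$ is an eigenvalue of multiplicity $m\ge1$ of an $n\times n$ stochastic matrix, then
\[ n\ge(1-76\,\theta^{1/6})\frac{\pi m}{\theta}. \]
\end{proposition}

\begin{proof}
We map the states into $\mathbb C^m$ by an orthonormal basis of the generalized eigenspace. A typical trajectory then goes around a circle in one complex line, and visits about $\pi/\theta$ states or more on its way. On the other hand, a typical line is close to at most about $n/m$ states. Orthonormality is used in a similar way, for reversible chains, by Lee, Oveis Gharan, and Trevisan (2014).

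Put $\eta:=\theta^{1/6}$. We may assume that $\eta<\frac1{76}$, and in particular $\theta\le\eta$.

\medskip
\noindent\emph{Step 1: Reduction to an irreducible chain.}
Bring the matrix to block triangular form with irreducible diagonal blocks. A block that has the given eigenvalue has Perron root in $[\cos\theta,1]$. After division by this root, it is similar to an irreducible stochastic matrix. Orders and multiplicities add over the blocks. It therefore suffices to prove the bound for an irreducible stochastic matrix $P$ with an eigenvalue $z=\tau e^{\ii\theta}$ of multiplicity $m$, where $\cos\theta\le\tau\le1$.

\medskip
\noindent\emph{Step 2: Second moments.}
Let $p$ be the stationary distribution of $P$, and let $\varphi_1,\dots,\varphi_m$ be a basis of the generalized eigenspace of $z$ that is orthonormal in $L^2(p)$. Set $x_s:=(\varphi_1(s),\dots,\varphi_m(s))\in\mathbb C^m$. Let $(s_t)_{t\ge0}$ be the stationary chain and $X_t:=x_{s_t}$. Then
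\begin{equation}\label{eq:moments}
\E|\langle X_0,u\rangle|^2=|u|^2\quad(u\in\mathbb C^m),\qquad\E\langle X_t,X_0\rangle=mz^t\quad(t\ge0).
\end{equation}
The first identity is orthonormality. The second holds because its left-hand side is the trace of $P^t$ on the generalized eigenspace.

Let $Y_t:=e^{-\ii t\theta}X_t-X_0$. By (\ref{eq:moments}) and stationarity,
\begin{align*}
\E|Y_t|^2&=2m(1-\tau^t)\le mt\theta^2,\\
\E|Y_t-Y_{t-1}|^2&=2m(1-\tau)\le m\theta^2,\\
\E|X_t-X_{t-1}|^2&=2m(1-\tau\cos\theta)\le2m\theta^2.
\end{align*}
Set $T:=\lfloor(2\pi-5\eta)/\theta\rfloor$. Since $Y_0=0$,
\[ \max_{t\le T}|Y_t|^2\le\sum_{t=1}^T(|Y_t|+|Y_{t-1}|)\,|Y_t-Y_{t-1}|, \]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:max}
\E\max_{t\le T}|Y_t|^2\le2mT^{3/2}\theta^2\le32m\eta^3.
\end{equation}

\medskip
\noindent\emph{Step 3: A change of measure.}
Let $\widetilde\prob$ be the probability measure with density $|X_0|^2/m$ with respect to the law of the chain, and let $\widetilde\E$ be its expectation. Under $\widetilde\prob$ we have $X_0\ne0$ almost surely. Define
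\[ W:=\sum_{s\,:\,x_s\ne0}\frac{|\langle x_s,X_0\rangle|^2}{|x_s|^2|X_0|^2},\qquad D:=\sum_{t=1}^T\frac{|X_t-X_{t-1}|^2}{|X_0|^2}, \]
and let $\mathcal G$ be the event that $X_0\ne0$ and $\max_{t\le T}|Y_t|\le\eta|X_0|$. By Step 2,
\begin{equation}\label{eq:three}
\widetilde\E W\le\frac nm,\qquad\widetilde\E D\le2T\theta^2\le4\pi\theta,\qquad\widetilde\prob(\mathcal G)\ge1-32\eta.
\end{equation}
For the last inequality, note that $|X_0|^2\le\eta^{-2}\max_{t\le T}|Y_t|^2$ outside $\mathcal G$, and use (\ref{eq:max}).

\medskip
\noindent\emph{Step 4: On $\mathcal G$ we have $\sqrt{WD}\ge2\pi(1-6\eta)$.}
Fix a trajectory in $\mathcal G$, and let $\zeta_t:=\langle X_t,X_0\rangle/|X_0|^2$ for $0\le t\le T$. Then $|\zeta_t-e^{\ii t\theta}|\le\eta$. We can thus write $\zeta_t=|\zeta_t|e^{\ii\psi_t}$, where $|\zeta_t|\ge1-\eta$, $|\psi_t-t\theta|\le2\eta$, and $\psi_0=0$. Any two of the numbers $\psi_t$ differ by at most $T\theta+4\eta<2\pi$. Consequently, $s_t=s_{t'}$ implies $\psi_t=\psi_{t'}$.

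Let $\mathcal R$ be the set of times $t\in\{1,\dots,T\}$ at which $\psi_t>\max_{t'<t}\psi_{t'}$. The states visited at these times are distinct, and $|X_t|\le(1+\eta)|X_0|$. Hence
\[ W\ge\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^2|\mathcal R|\ge(1-\eta)^4|\mathcal R|. \]
For $t\in\mathcal R$ let $\Delta_t:=\psi_t-\psi_{t-1}\in(0,5\eta]$. The running maximum of $\psi$ increases only at these times, and by at most $\Delta_t$, so
\[ \sum_{t\in\mathcal R}\Delta_t\ge\psi_T\ge2\pi-8\eta. \]
Moreover, for $t\in\mathcal R$,
\[ \frac{|X_t-X_{t-1}|}{|X_0|}\ge|\zeta_t-\zeta_{t-1}|\ge2(1-\eta)\sin\frac{\Delta_t}2\ge(1-\eta)^2\Delta_t. \]
Combining the three estimates, we obtain
\[ \sqrt{WD}\ge(1-\eta)^4\Bigl(|\mathcal R|\sum_{t\in\mathcal R}\Delta_t^2\Bigr)^{1/2}\ge(1-\eta)^4(2\pi-8\eta)\ge2\pi(1-6\eta). \]

\medskip
\noindent\emph{Step 5: Conclusion.}
By (\ref{eq:three}), Step 4, and the Cauchy--Schwarz inequality,
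\[ 2\pi(1-38\eta)\le\widetilde\E\sqrt{WD}\le\sqrt{4\pi\theta n/m}. \]
Squaring gives $n\ge(1-76\eta)\pi m/\theta$.
\end{proof}

\subsection{The proof of Theorem \ref{th:3}}

The upper bound is Lemma~\ref{lem:polygon}. For the lower bound, let $z:=\rho e^{\ii\theta}=e^{\ii\theta}\cos\theta$ and
\[ f(\lambda):=\frac1{(1-z\lambda)^k(1-\overline z\lambda)^k}\in\calF(d,\rho). \]
By Lemma~\ref{lem:pieces}, there is a stochastic matrix of order $\st(f)$ in which $z$ has multiplicity at least $k$. Proposition~\ref{prop:mult} completes the proof.

\section{The Proof of Theorem \ref{th:4}}

We place the chains that implement the pieces on one set of states, and let the decision maker choose among them at every stage. The function $h$ will make it unprofitable to switch from one chain to another. The device is the usual one of making a function convex by adding a large convex function to it.

Choose $0=\lambda_0<\lambda_1<\dots<\lambda_N=1$ and pieces $f_1,\dots,f_N$, not necessarily distinct, such that $w=f_i$ on $J_i:=[\lambda_{i-1},\lambda_i]\cap[0,1)$. Write $f_i=\mu_i(I-\lambda P_i)^{-1}r_i$, where all the chains have the same set of states $S$. Let $Z\subseteq S$ be a set to which every row of every $P_i$ gives positive probability. In Part (a) we use Lemma~\ref{lem:pieces}, add unreachable states so that $|S|=n$, and take $Z=S$. In Part (b) we use Lemma~\ref{lem:polygon} and take $Z$ to be a single state. In both cases it suffices to implement $w+h$ with $|S|+|Z|+1$ states.

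\medskip
\noindent\emph{Step 1: Preparing the chains.}
Let $P^*$ be the Ces\`aro limit of the powers of $P_N$, let $\gamma:=\mu_NP^*r_N$, and let $\one$ be the vector of ones. Replace $r_N$ by $r_N-P^*r_N+\gamma\one$. This does not change $f_N$. Since the eigenvalue $1$ of a stochastic matrix is semisimple, the function
\[ (I-\lambda P_N)^{-1}r_N-\frac{\gamma}{1-\lambda}\one \]
now has no pole at $1$. Next, add to every chain a state $s^*$, with payoff $\mu_ir_i$ and transition $\mu_iP_i$ in chain $i$. We keep the notation $P_i,r_i$ for the enlarged chains. The payoff function of chain $i$ from $s^*$ is $f_i$. The displayed function still has no pole at $1$, and every row still gives $Z$ positive probability.

\medskip
\noindent\emph{Step 2: Gluing.}
Set $U_i(\lambda):=(I-\lambda P_i)^{-1}r_i+c_i$, where the constant vectors $c_i$ are determined by $c_1=0$ and $U_{i+1}(\lambda_i)=U_i(\lambda_i)$. Let $U$ be the continuous function that equals $U_i$ on $J_i$. Since $w$ is continuous, $c_i(s^*)=0$ for all $i$, so the $s^*$-coordinate of $U$ is $w$.

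By Step 1, $U-\frac{\gamma}{1-\lambda}\one$ is Lipschitz on $[0,1)$. Since $(I-\lambda P_i)\one=(1-\lambda)\one$, the function
\[ e_i(\lambda):=(I-\lambda P_i)(U(\lambda)-c_i)-r_i \]
is Lipschitz as well, and it vanishes on $J_i$. Hence there is $C>0$ such that, coordinatewise, $e_i(\lambda)\ge-C\,\mathrm{dist}(\lambda,J_i)\one$ for all $i$ and $\lambda$.

\medskip
\noindent\emph{Step 3: The function $h$.}
Define
\[ \ell_i(\lambda):=C\sum_{l=1}^{i-1}(\lambda-\lambda_l),\qquad\ell(\lambda):=C\sum_{l=1}^{N-1}\max\{\lambda-\lambda_l,0\},\qquad h:=\frac{\ell}{1-\lambda}. \]
The difference $\ell-\ell_i$ vanishes on $J_i$ and is at least $C\,\mathrm{dist}(\lambda,J_i)$ on $[0,1)$. In particular, $\ell=\max_i\ell_i$, and so
\[ h(\lambda)=\max_i\Bigl(\ell_i(0)+\frac{\lambda}{1-\lambda}\,\ell_i(1)\Bigr). \]
This function is implemented by one decision state and two absorbing states with payoffs $\min_i\ell_i(1)$ and $\max_i\ell_i(1)$. Thus $\st(h)\le3$.

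Let $V:=U+h\one$, and define constant vectors $b_i,b_i'$ by
\[ b_i+\lambda b_i':=r_i+(I-\lambda P_i)c_i+\ell_i(\lambda)\one. \]
Then $V-(b_i+\lambda b_i'+\lambda P_iV)=e_i+(\ell-\ell_i)\one$, which is nonnegative and vanishes on $J_i$. Therefore, coordinatewise,
\begin{equation}\label{eq:affine}
V=\max_i\,(b_i+\lambda b_i'+\lambda P_iV).
\end{equation}

\medskip
\noindent\emph{Step 4: The MDP.}
Eq.~(\ref{eq:affine}) differs from (\ref{eq:bellman}) only in the term $\lambda b_i'$, which we pay out one stage later. Formally, replace each $s\in Z$ by two copies $s^+$ and $s^-$, and give all states the actions $1,\dots,N$. Take $C'>0$ so large that all the numbers
\[ y_i(s):=\frac{b_i'(s)}{C'\sum_{s'\in Z}P_i(s,s')} \]
lie in $[-1,1]$. Action $i$ pays $b_i(s)$ at $s\notin Z$, and $b_i(s)\pm C'$ at $s^\pm$. From $s$, or from either copy of $s$, it leads to $s'\notin Z$ with probability $P_i(s,s')$, and to the copy $(s')^\pm$ of $s'\in Z$ with probability $P_i(s,s')(1\pm y_i(s))/2$.

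Assign the number $V(s)$ to each $s\notin Z$ and the numbers $V(s)\pm C'$ to the copies $s^\pm$. Under action $i$ at $s$ or at a copy of $s$, the expectation of the number assigned to the next state is $(P_iV)(s)+b_i'(s)$. By (\ref{eq:affine}), these numbers solve (\ref{eq:bellman}). The value at $s^*$ is therefore $w+h$, and the MDP has $|S|+|Z|+1$ states.

\section{Final Remarks}\label{sec:final}

Theorem~\ref{th:1} extends to poles at roots of unity. Replace the factor $1-\lambda$ in the definition of $\calF(d,\rho)$ by $1-\lambda^p$, where $p\le d$. In the MDP, put each of the states $(0,\pm)$ on a cycle of length $p$ whose other states pay $0$. Since $p+L\le K$, the proof goes through with $1-\lambda^p$ in place of $1-\lambda$, at the cost of $2(p-1)$ more states. Every envelope allowed by Lehrer, Solan, and Solan (2015) has this form for some $p$, $d$, and $\rho$, so the construction covers all of $\calV$.

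We have not determined how the maximum of $\st$ over $\calV(d,\rho)$ depends on $\rho$. For $d\ge2$, its order is at least $d/\sqrt{1-\rho}$ and at most $d/(1-\rho)$. The lower bound cannot be raised by an argument that looks only at the poles. Indeed, apart from $1$, the pieces of the function $w+h$ in Theorem~\ref{th:4} have the same poles as those of $w$. For the same reason, the restriction on decision states in Theorem~\ref{th:2} has a real cost. If $w$ is the function constructed there, then the lower bound on $\st_j$ holds for $w+h$ as well, although $\st(w+h)=O(d/\sqrt{1-\rho})$.

\begin{thebibliography}{99}

\bibitem{BF} Benvenuti, L., and Farina, L. (2004). A tutorial on the positive realization problem. \emph{IEEE Transactions on Automatic Control}, 49, 651--664.

\bibitem{BFA} Benvenuti, L., Farina, L., and Anderson, B.D.O. (1999). Filtering through combination of positive filters. \emph{IEEE Transactions on Circuits and Systems I}, 46, 1431--1440.

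\bibitem{Bl} Blackwell, D. (1965). Discounted dynamic programming. \emph{Annals of Mathematical Statistics}, 36, 226--235.

\bibitem{CJM} Czaja, W., Jaming, P., and Matolcsi, M. (2008). An efficient algorithm for positive realizations. \emph{Systems \& Control Letters}, 57. arXiv:math/0612551.

\bibitem{DD} Dmitriev, N., and Dynkin, E. (1946). On characteristic roots of stochastic matrices. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 10, 167--184.

\bibitem{FH} Feinberg, E.A., and He, G. (2026). Differential properties of objective and value functions for discounted Markov decision processes with finite state and action sets. arXiv:2610.39326.

\bibitem{Ha} Hadjicostis, C. (1999). Bounds on the size of minimal nonnegative realizations for discrete-time LTI systems. \emph{Systems \& Control Letters}, 37, 39--43.

\bibitem{Ka} Karpelevich, F.I. (1951). On the characteristic roots of matrices with nonnegative elements. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 15, 361--383.

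\bibitem{Kr} Krein, M.G. (1953). On the trace formula in perturbation theory. \emph{Matematicheskii Sbornik}, 33, 597--626.

\bibitem{LOT} Lee, J.R., Oveis Gharan, S., and Trevisan, L. (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{Journal of the ACM}, 61(6), Article 37.

\bibitem{LSS} Lehrer, E., Solan, E., and Solan, O.N. (2015). The value functions of Markov decision processes. arXiv:1511.02377.

\bibitem{NMS} Nagy, B., Matolcsi, M., and Szilv\'asi, M. (2007). Order bound for the realization of a combination of positive filters. \emph{IEEE Transactions on Automatic Control}, 52, 724--729.

\bibitem{So} Soittola, M. (1976). Positive rational sequences. \emph{Theoretical Computer Science}, 2, 317--322.

\end{thebibliography}

\end{document}
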